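# Square-Root Dimension Regret for Linear Mixture Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For episodic linear mixture Markov decision processes (MDPs) with $d$ features, horizon $H$ and $K$ episodes, the accepted minimax regret is $d\sqrt{H^3K}$ (Zhou, Gu and Szepesvári, 2021). The instances behind this rate have exponentially many actions. We show that it can be beaten, by up to a factor $\sqrt d$, when the MDP is not that large. With $S\le\infty$ states and $A$ actions, let $\Gamma=\min\{d,\,H\log A,\,\log(SA)\}$. For any sequence of initial states fixed in advance, our algorithm has regret
$$\tilde O\big(\sqrt{d\,\Gamma H^3K}+d^2H^2\big).$$
For $S\ge d^2H^2$ we prove a lower bound matching the first term. In time-homogeneous MDPs with total reward at most one, the same algorithm has regret $\tilde O(\sqrt{d\,\Gamma K}+d^2)$. This improves the best known horizon-free bound $\tilde O(d\sqrt K+d^2)$, and its leading term is again optimal.

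## 1 Introduction

A linear mixture MDP is one whose transition kernel is an unknown linear combination of $d$ known kernels (Jia et al., 2020; Ayoub et al., 2020). For time-inhomogeneous problems with rewards in $[0,1]$, Zhou, Gu and Szepesvári (2021) proved that their algorithm UCRL-VTR$^+$ has regret
$$\tilde O\big(\sqrt{d^2H^3K+dH^4K}+d^2H^3+d^3H^2\big),\tag{1.1}$$
and they gave an $\Omega(d\sqrt{H^3K})$ lower bound. Later work obtained horizon-free and variance-dependent guarantees (Kim et al., 2022; Zhou and Gu, 2022; Zhao et al., 2023). All of these bounds are at least linear in $d$.

The lower bound uses $2^{d-1}$ actions, whereas the algorithms enumerate the actions and are meant for much smaller action sets. In linear bandits this distinction matters: with $A$ actions the regret drops from $d\sqrt K$ to about $\sqrt{dK\log A}$ (Auer, 2002; Chu et al., 2011). An MDP, however, has exponentially many policies even when $A=2$. This leads to the following question:

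<p align="center"><i>When can a linear mixture MDP be learned with regret proportional to the square root of its dimension?</i></p>

We answer it with three results.

- We give an algorithm, Layered Transition Regression (LTR), with regret $\tilde O(\sqrt{d\Gamma H^3K}+d^2H^2)$. More generally, $\Gamma$ can be replaced by the logarithm of the coverability coefficient. For the factored models on which UCRL-VTR$^+$ was shown to be efficient, this gives $\tilde O(\sqrt{dH^3K\log A}+d^2H^2)$ with any number of states.
- The same theorem gives the horizon-free bound $\tilde O(\sqrt{d\Gamma K}+d^2)$ for homogeneous MDPs with total reward at most one.
- We prove lower bounds $\Omega(\sqrt{d\Gamma H^3K})$ and $\Omega(\sqrt{d\Gamma K})$ for these two settings.

The gain in $d$ assumes that the initial states do not react to the learner. This covers fixed and i.i.d. initial states, and in particular the setting of the earlier lower bound. For adaptively chosen initial states LTR has regret $\tilde O(d\sqrt{H^3K})$ for all $d,H,K$, which is still never worse than (1.1).

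Sections 2 and 3 cover earlier work and definitions. Section 4 explains the obstacles and develops the tools. Section 5 presents the algorithm and both bounds, and Section 6 lists what remains open. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$ and $[x]_+=\max\{x,0\}$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tilde O$ also hides polylogarithmic factors in $d,H,K,B,1/\delta$, but never in $S$ or $A$.

## 2 Related Work

**Linear Bandits with Finitely Many Actions.** Auer (2002) and Chu et al. (2011) obtained the $\sqrt d$ rate by sorting rounds into layers, so that the design of a layer is independent of its noise. We borrow this idea. Our induction over layers, which trades exploration against estimated suboptimality, follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Jin (2026) proved that $d$ actions per round can force regret $\Omega(d^{3/4}\sqrt K)$ if they may depend on the history and the parameter. Some restriction on adaptivity is therefore needed already for bandits.

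**Linear Mixture MDPs.** The closest results are (1.1) and the homogeneous bound $\tilde O(d\sqrt K+d^2)$ of Kim et al. (2022) and Zhou and Gu (2022). Zhao et al. (2023) replaced $K$ in the latter by a cumulative variance, a refinement we do not pursue. Hu et al. (2022) remarked that the term $\sqrt{dH^4K}$ in (1.1) can be removed. Goo and Hong (2026) proved Bayesian regret $\tilde O(d\sqrt{H^3K})$ for posterior sampling. We know of no earlier regret bound for this class whose leading term grows as $\sqrt d$ and only logarithmically in $S$ and $A$.

**Estimation Techniques.** Li et al. (2024) regress on the indicators of all next states, and Lattimore et al. (2015) weight Bernoulli observations by optimistic variance estimates. Our estimator combines these ideas with weights that cap the leverage, as in Zhou and Gu (2022) and Zhao et al. (2023). Bounding the error sharply along $V^*$ and crudely along the remainder is due to Azar et al. (2017). That pessimistic planning needs only the optimal policy to be covered is known from offline learning (Jin, Yang and Wang, 2021).

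## 3 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ is countable, of size $S\le\infty$. The action space $\mathcal A$ has finite size $A\ge2$. We write $z=(s,a)$ for a state-action pair. At stage $h\in[H]$ the reward $r_h(z)\ge0$ is known and the kernel $P_h(\cdot|z)$ is unknown. The mean and variance of a function $f$ under $P_h(\cdot|z)$ are $[P_hf](z)$ and $[\mathbb V_hf](z)$.

A policy chooses each action as a function of the states seen so far in the episode. Its expected total reward from $s$ is $V_1^\pi(s)$. The optimal values satisfy $Q_h^*=r_h+P_hV^*_{h+1}$, $V_h^*=\max_aQ_h^*(\cdot,a)$ and $V^*_{H+1}=0$, and $\pi^*$ is greedy for $Q^*$. The learner knows a number $R$ with $V_h^*\le R$ for all $h$.

In episode $k$ the learner sees $s_1^k$, picks a policy $\pi^k$, and observes $z_1^k,\dots,z_H^k,s_{H+1}^k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$
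The initial states are *oblivious* if they are fixed before the interaction. They need not be known to the learner, and independent random draws are covered by conditioning. They are *adaptive* if $s_1^k$ may depend on the earlier episodes.

**Linear Mixture MDPs.** A feature map $\phi(s'|z)\in\mathbb R^d$ is known. Put $\phi_f(z)=\sum_{s'}\phi(s'|z)f(s')$.

**Definition 3.1.** The MDP is a $B$-bounded linear mixture MDP with $N$ groups if the following hold.

1. $\|\phi_f(z)\|_2\le1$ for all $z$ and all $f:\mathcal S\to[0,1]$.
2. There are a known partition $I_1,\dots,I_N$ of $[H]$ and vectors $\theta_j^*$ with $\|\theta_j^*\|_2\le B$ such that $P_h(s'|z)=\langle\phi(s'|z),\theta_j^*\rangle$ for $h\in I_j$.

The setting of (1.1) is $N=R=H$, and the horizon-free setting is $N=R=1$. Taking $f=1$ shows $B\ge1$. Taking $f$ to indicate where a coordinate of $\phi$ is positive, or negative, shows
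$$\textstyle\sum_{s'}\|\phi(s'|z)\|_2\le2d.\tag{3.1}$$

**Coverability.** Following Xie et al. (2023), define
$$\mu_h(z|s)=\sup_\pi\Pr{}^{\pi}(z_h=z\mid s_1=s),\qquad C_{\rm cov}=\sup_{s,h}\sum_z\mu_h(z|s).$$

**Lemma 3.2.** We have $C_{\rm cov}\le\min\{SA,A^H\}$. If $\phi(s'|z)=\psi(s')\odot\varphi(z)$ is a componentwise product, then also $C_{\rm cov}\le2dA$.

*Proof.* The bound $SA$ is immediate. Any trajectory is at most $A^H$ times as likely under $\pi$ as under uniformly random actions, which gives $A^H$.

In the factored case, fix $s$ and $h$. The laws of $s_h$ under all policies span a space of dimension at most $d$. Among them choose a basis $\nu_1,\dots,\nu_n$ whose absolute determinant is at least half the supremum (a barycentric spanner; Awerbuch and Kleinberg, 2008). By Cramer's rule, every such law is pointwise at most $2\sum_i\nu_i$, which has mass at most $2d$. ∎

## 4 Challenges and Technical Tools

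### 4.1 Barriers to a Square-Root Dependence on the Dimension

In the analysis of UCRL-VTR$^+$, one factor $\sqrt d$ comes from the elliptical potential. The other is the radius of a confidence ellipsoid that is valid in all directions. We want to replace this radius by a deviation bound in a few fixed directions. There are three obstacles.

First, such a bound needs a design that does not depend on the noise. Layering alone does not provide one, because a next state is both the noise of one observation and the covariate of the following one. We therefore split each layer by coin flips. One half steers exploration, and the other half is held out for estimation. We must then show that the two halves have nearly equal design matrices, although the design is adaptive.

Second, the directions $\phi_V(z)$ involve estimated value functions, which depend on the noise. We use an estimator whose error along every $V$ is controlled by the variance of $V$ and a single pseudo-count. The sharp radius is then needed only along the deterministic function $V^*$.

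Third, discarding actions state by state lets the tolerated losses add up over the $H$ stages. We instead penalize a policy for its estimated loss over the whole episode.

### 4.2 Two Self-normalized Concentration Inequalities

Let $(\mathcal F_t)_{t\le n}$ be a filtration and let $X_t\succeq0$ be $\mathcal F_{t-1}$-measurable $d\times d$ matrices. Let $W_0\succ0$ be deterministic and $W_t=W_{t-1}+X_t$. Assume $\log(\det W_n/\det W_0)\le\Lambda$ almost surely, and fix $\iota\ge1$.

**Theorem 4.1.** Put $\beta_0=\sqrt{2\Lambda+8\iota}$. Let $\xi_t\in\mathbb R^d$ be martingale differences with $\mathbb E[\xi_t\xi_t^\top|\mathcal F_{t-1}]\preceq X_t$ and $\|\xi_t\|_{W_t^{-1}}\le1/\beta_0$. With probability at least $1-e^{-\iota}$,
$$\Big\|\sum_{i\le t}\xi_i\Big\|_{W_t^{-1}}\le\beta_0\quad\text{for all }t\le n.$$

*Proof.* See Appendix A.1, which adapts the recursion of Dani et al. (2008) and Zhou et al. (2021) to vector noise.

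**Theorem 4.2.** Suppose $X_t\preceq\rho W_t$ for a constant $\rho>0$. Let $\zeta_t$ be an $\mathcal F_t$-measurable uniform sign independent of $\mathcal F_{t-1}$. With probability at least $1-2(d+\Lambda)e^{-\iota}$,
$$\pm\sum_{i\le t}\zeta_iX_i\preceq\sqrt{2\rho\iota}\;W_t\quad\text{for all }t\le n.$$

*Proof.* See Appendix A.2. Goranci et al. (2026) proved a matrix martingale inequality with an evolving normalization for online sparsification. We give a direct proof of the form we need.

### 4.3 Weighted Transition Regression and Pseudo-counts

Given $\Sigma\succ0$, an estimate $\theta$ and a radius $\beta$, define
$$\begin{gathered}q(s'|z)=[\langle\phi(s'|z),\theta\rangle]_++\beta\|\phi(s'|z)\|_{\Sigma^{-1}},\\ J(z)=\sum_{s'}\frac{\phi(s'|z)\phi(s'|z)^\top}{q(s'|z)},\qquad u(z)=\operatorname{tr}\big(\Sigma^{-1}J(z)\big).\end{gathered}\tag{4.1}$$
Terms with $\phi(s'|z)=0$ are omitted, and the sums converge by (3.1).

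Let $P=\langle\phi,\theta^*\rangle$ be a transition kernel. If $s'\sim P(\cdot|z)$, then $\phi(s'|z)/q(s'|z)$ has mean $J(z)\theta^*$. Accumulating these vectors and matrices amounts to regressing all next-state indicators on their features with weights $1/q$. The next lemma shows that $1/u(z)$ behaves like a visit count.

**Lemma 4.3.** If $\|\theta-\theta^*\|_\Sigma\le\beta$, then $P\le q$, and every bounded $f$ satisfies
$$\|\phi_f(z)\|_{\Sigma^{-1}}\le\sqrt{2u(z)[Pf^2](z)}+2\beta u(z)\|f\|_\infty.$$

*Proof.* Fix $z$ and let $w(s')=\|\phi(s'|z)\|_{\Sigma^{-1}}$, so that $u=\sum w^2/q$. Cauchy–Schwarz gives $P\le q\le P+2\beta w$. Since $2\beta w\le q/2+2\beta^2w^2/q$, we get $q\le2P+4\beta^2w^2/q$. Hence
$$\|\phi_f\|_{\Sigma^{-1}}^2\le\Big(\sum|f|w\Big)^2\le u\sum qf^2\le2u\,Pf^2+4\beta^2u^2\|f\|_\infty^2.\qquad∎$$

## 5 Optimal Exploration with Finitely Many Actions

### 5.1 The Proposed Algorithm

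LTR takes a confidence level $\delta\in(0,1)$ and a number $C\in[1,\infty]$. It first divides the rewards by $3R$. Accordingly, in this subsection and in the proof of the upper bound, $0\le V_h^*\le1/3$. Set
$$\Lambda=2d\log(1+KHB),\qquad\iota=\log(15\Lambda K^3H/\delta),\qquad\lambda=B^{-2},\qquad\nu=1/72,$$
$$\beta=6\sqrt{2\Lambda+8\iota},\qquad\alpha=\min\{\beta,\,7\sqrt{\iota+\log C}\},\qquad\epsilon_\ell=2^{-\ell},\qquad\kappa_\ell=32\beta^2+2\alpha^2/\epsilon_\ell.$$
Let $L$ be the least positive integer with $\epsilon_L\le\alpha\sqrt{N\Lambda/K}$. Then $\Lambda\ge d$, $2^L\le2K$ and $L\le K$.

**Estimators.** A *cell* is a pair of a layer $\ell\in[L]$ and a group $j\in[N]$. Each cell holds *pilot* statistics ($c=0$) and *held-out* statistics ($c=1$). These are a matrix $\Sigma^c$, initially $\lambda I$, a vector $y^c$, initially $0$, and the estimate $\theta^c=(\Sigma^c)^{-1}y^c$.

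For $h\in I_j$, define $q_h^\ell,J_h^\ell,u_h^\ell$ by (4.1) from the pilot pair $(\Sigma^0,\theta^0)$ of cell $(\ell,j)$. With the estimates of the same cell, set
$$b_h^\ell=\min\{2,\kappa_\ell u_h^\ell\},\qquad[\hat P_h^{\ell,c}f](z)=\left[\frac{\langle\phi_f(z),\theta^c\rangle}{\max\{1/2,\langle\phi_1(z),\theta^c\rangle\}}\right]_{[\inf f,\,\sup f]},$$
where $\phi_1$ is $\phi_f$ for $f\equiv1$. All these quantities are frozen during an episode, and we suppress the episode index.

**Pessimistic Planning.** The held-out estimates give, starting from $V_{H+1}^\ell=0$,
$$\begin{gathered}Q_h^\ell=\min\big\{1,\;r_h+[\hat P_h^{\ell,1}V_{h+1}^\ell-b_h^\ell]_+\big\},\qquad V_h^\ell(s)=\max_aQ_h^\ell(s,a),\\ \Delta_h^\ell(s,a)=V_h^\ell(s)-Q_h^\ell(s,a).\end{gathered}\tag{5.1}$$
We also set $\Delta^0=0$.

**Penalized Exploration.** The explorer of layer $\ell$ collects the bonus $b^\ell$ and pays for the gaps $\Delta^{\ell-1}$. At any stage it may pay a one-time fee that cancels all further charges. A bit $m$ records whether it is still being charged. Starting from $U_{H+1}^\ell=0$, let
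$$U_h^\ell(s,m)=\min\Big\{1,\max_{a\in\mathcal A,\;m'\in\{0,m\}}\Big([\hat P_h^{\ell,0}U_{h+1}^\ell(\cdot,m')](s,a)+2b_h^\ell(s,a)-\nu\big(m'\Delta_h^{\ell-1}(s,a)+m-m'\big)\Big)\Big\}.\tag{5.2}$$
The explorer starts with $m_1=1$ and takes a maximizer $(a_h,m_{h+1})$ at $(s_h,m_h)$. Ties are always broken by a fixed rule. The choice $m'=0$ shows by induction that $U_h^\ell(\cdot,0)\in[0,1]$ and $U_h^\ell(\cdot,1)\in[-\nu,1]$.

> **Algorithm 1 (LTR).** For $k=1,\dots,K$:
>
> 1. Observe $s_1^k$, and compute (5.1) and (5.2) for all layers.
> 2. Let $\ell_k$ be the least $\ell\in[L]$ with $U_1^\ell(s_1^k,1)>\epsilon_\ell$. If there is none, set $\ell_k=L+1$, play greedily for $Q^L$, and skip the remaining steps.
> 3. Play the explorer of layer $\ell=\ell_k$, and draw a fair coin $c_k\in\{0,1\}$.
> 4. For each group $j$, and for $h\in I_j$ in increasing order, let $\omega_h$ be the largest number in $[0,1]$ with $\sum_{h'\in I_j,\,h'\le h}\omega_{h'}u_{h'}^\ell(z_{h'}^k)\le\beta^{-2}$.
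> 5. In each cell $(\ell,j)$, update
> $$\Sigma^{c_k}\leftarrow\Sigma^{c_k}+\sum_{h\in I_j}\omega_hJ_h^\ell(z_h^k),\qquad y^{c_k}\leftarrow y^{c_k}+\sum_{h\in I_j}\omega_h\frac{\phi(s_{h+1}^k|z_h^k)}{q_h^\ell(s_{h+1}^k|z_h^k)}.$$

The held-out data of a layer influence only the higher layers.

**Confidence Bounds.** We analyze two cases:

- **(O)** the initial states are oblivious and $C\ge C_{\rm cov}$;
- **(A)** the initial states are adaptive and $C=\infty$.

**Lemma 5.1.** In either case, with probability at least $1-14\delta/15$, the following hold for every layer $\ell\in[L]$.

(a) In every episode, for all $h$ and all $f:\mathcal S\to[-1,1]$,
$$|\hat P_h^{\ell,0}f-P_hf|\le\tfrac16\mathbb V_hf+b_h^\ell.$$

(b) In every episode $k$ there are sets $\mathcal B_h$ of state-action pairs with $\sum_h\sum_{z\in\mathcal B_h}\mu_h(z|s_1^k)\le\epsilon_L/2$ such that, for all $h$ and all $f:\mathcal S\to[0,1]$,
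$$|\hat P_h^{\ell,1}f-P_hf|\le\tfrac16\mathbb V_h(f-V_{h+1}^*)+b_h^\ell+e_h,\qquad e_h:=\epsilon_\ell\mathbb V_hV_{h+1}^*+2\cdot\mathbf 1_{\mathcal B_h}.$$

(c) $\sum_{k:\,\ell_k=\ell}\min\{1,\sum_hb_h^\ell(z_h^k)\}\le8\kappa_\ell N\Lambda$.

*Proof.* See Appendix B.1.

**Computational Cost.** For finite $S$, an episode takes $O(LH(S^2Ad^2+d^3))$ arithmetic operations. Unlike UCRL-VTR$^+$, LTR sums nonlinear functions of the features over next states. We do not claim that an integration oracle suffices to implement it.

### 5.2 Regret Upper Bound

**Theorem 5.2.** In case (O) or (A), with probability at least $1-\delta$, LTR satisfies
$$\mathrm{Regret}(K)=O\big(R\,\alpha\sqrt{N\Lambda K}+R\,LN\Lambda\beta^2\big)=\tilde O\Big(R\sqrt{dNK\min\{d,1+\log C\}}+Rd^2N\Big).$$

*Proof sketch.* If an episode passes the test of layer $\ell$, then $\pi^*$ collects little bonus $b^\ell$. Pessimism then implies that $\pi^*$ has small estimated gaps $\Delta^\ell$, and that every policy with small estimated gaps is $O(\epsilon_\ell)$-optimal. At the first layer whose test fails, the explorer's bonus exceeds both $\epsilon_\ell$ and its own estimated gaps, up to constants. Its regret is therefore bounded by its bonus, which Lemma 5.1(c) sums. Appendix B.2 gives the full proof.

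Lemma 3.2 allows the choice $C=\min\{SA,A^H\}$, which yields our main bounds.

**Corollary 5.3.** Let $\Gamma=\min\{d,H\log A,\log(SA)\}$. For oblivious initial states, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\begin{cases}\tilde O\big(\sqrt{d\Gamma H^3K}+d^2H^2\big)&\text{if }N=R=H,\\[2pt]\tilde O\big(\sqrt{d\Gamma K}+d^2\big)&\text{if }N=R=1.\end{cases}$$
For factored features, the choice $C=2dA$ replaces $\Gamma$ by $\min\{d,\log A\}$.

**Remark 5.4.** Up to logarithms, the ratio of these bounds to the earlier rate $Rd\sqrt{NK}$ is $\sqrt{\Gamma/d}+\sqrt{d^2N/K}$. The earlier rate is below the trivial bound $RK$ only for $K>d^2N$. So when $\Gamma\ll d$, the improvement begins where the earlier rate becomes informative.

**Remark 5.5.** In case (A), combining Theorem 5.2 with $\mathrm{Regret}(K)\le RK$ and $\min\{K,d^2N\}\le d\sqrt{NK}$ gives $\tilde O(Rd\sqrt{NK})$ for every $K$. This recovers (1.1) without its last three terms. We regard it as a by-product, given the work cited in Section 2.

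### 5.3 Lower Bound

**Theorem 5.6.** Let $d\ge2$, $H\ge4$, $A\ge2$, $d^2H^2\le S\le\infty$, $N\in\{1,H\}$ and $K\ge d^2N$. For every algorithm there is a $2$-bounded linear mixture MDP with $N$ groups, at most $S$ states, $A$ actions, rewards in $[0,R/H]$ and a fixed initial state, on which
$$\mathbb E\,\mathrm{Regret}(K)=\Omega\big(R\sqrt{d\,\Gamma NK}\big).$$

*Proof sketch.* The instance of Zhou et al. (2021) asks for a whole sign vector at every stage, which a small action set cannot supply. In ours, nature picks one stage and one block of $\Theta(\Gamma)$ coordinates. The learner spells out a sign vector over several steps and is tested on it once. This embeds $\Theta(dN/\Gamma)$ independent hypercube bandits of dimension $\Theta(\Gamma)$. Delaying a single informative transition is a device from tabular lower bounds (Domingues et al., 2021). Appendix B.3 gives the full proof.

**Remark 5.7.** Under the conditions of Theorem 5.6, once $K\ge d^3N/\Gamma$, the minimax regret for oblivious initial states is $R\sqrt{d\Gamma NK}$ up to logarithmic factors. In particular, each of the three terms defining $\Gamma$ is tight where it is the smallest.

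## 6 Conclusion and Future Work

The minimax regret of inhomogeneous linear mixture MDPs with oblivious initial states is $\sqrt{d\Gamma H^3K}$ up to logarithms, once $S$ and $K$ are polynomially large. The rate $d\sqrt{H^3K}$ is the extreme case in which both $SA$ and $A^H$ are exponential in $d$.

Our bounds do not match for $K<d^3N/\Gamma$, because of the additive term. We also leave open the optimal rate for adaptive initial states with few actions, an implementation whose cost is independent of $S$, and the discounted setting.

## Appendix A. Proofs of the Theorems in Section 4

### A.1 Proof of Theorem 4.1

Let $D_t=\sum_{i\le t}\xi_i$, $Z_t=\|D_t\|_{W_t^{-1}}$, $v_t=W_t^{-1}D_{t-1}$ and $a_t=\operatorname{tr}(W_t^{-1}X_t)$. Applying $1-x\le-\log x$ to the eigenvalues of $W_t^{-1}W_{t-1}$ gives $\sum_ta_t\le\Lambda$. Moreover,
$$Z_{t-1}^2\ge2v_t^\top D_{t-1}-v_t^\top W_{t-1}v_t=\|D_{t-1}\|_{W_t^{-1}}^2+v_t^\top X_tv_t.$$
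Therefore
$$Z_t^2-Z_{t-1}^2\le G_t-v_t^\top X_tv_t,\qquad G_t:=2v_t^\top\xi_t+\|\xi_t\|_{W_t^{-1}}^2.$$

Let $T$ be the first time at which $Z_T>\beta_0$. On $\{t\le T\}$ we have $|v_t^\top\xi_t|\le1$, so $|G_t|\le3$. Also,
$$\mathbb E[G_t|\mathcal F_{t-1}]\le a_t,\qquad\mathbb E[G_t^2|\mathcal F_{t-1}]\le8v_t^\top X_tv_t+2a_t.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, on $\{t\le T\}$ we get
$$\mathbb E[e^{G_t/8}|\mathcal F_{t-1}]\le\exp\big((v_t^\top X_tv_t+2a_t)/8\big).$$
Thus $\exp\big((Z_t^2-2\sum_{i\le t}a_i)/8\big)$, stopped at $T$, is a supermartingale starting at $1$. On $\{T\le n\}$ its final value exceeds $e^\iota$. Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 4.2

Let $\eta=\sqrt{2\iota/\rho}$, $M_t=\sum_{i\le t}(\eta\zeta_i-\iota)X_i$ and $\Phi(W,M)=\operatorname{tr}\exp(W^{-1/2}MW^{-1/2})=\operatorname{tr}\exp(W^{-1}M)$.

We first change the normalization. Put $W=W_{t-1}+sX_t$ and $E=W^{-1/2}M_{t-1}W^{-1/2}$. Since $-xe^x\le1$ for all real $x$,
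$$\frac{d}{ds}\Phi(W,M_{t-1})=\operatorname{tr}\big[W^{-1/2}X_tW^{-1/2}(-Ee^E)\big]\le\operatorname{tr}(W^{-1}X_t)=\frac d{ds}\log\det W.$$
Hence $\Phi(W_t,M_{t-1})\le\Phi(W_{t-1},M_{t-1})+\log(\det W_t/\det W_{t-1})$.

Next we add the new term. The matrix $Y=W_t^{-1/2}X_tW_t^{-1/2}$ has eigenvalues in $[0,\rho]$. On this interval $\cosh(\eta x)\le e^{\eta^2x^2/2}\le e^{\iota x}$. The Golden–Thompson inequality, $\operatorname{tr}e^{E+F}\le\operatorname{tr}(e^Ee^F)$ for symmetric $E,F$, gives (with $E$ taken at $s=1$)
$$\mathbb E[\Phi(W_t,M_t)|\mathcal F_{t-1}]\le\operatorname{tr}\big[e^E\cosh(\eta Y)e^{-\iota Y}\big]\le\Phi(W_t,M_{t-1}).$$

So $\Phi(W_t,M_t)+\Lambda-\log(\det W_t/\det W_0)$ is a nonnegative supermartingale starting at $d+\Lambda$. By the maximal inequality, it stays below $e^\iota$ with probability at least $1-(d+\Lambda)e^{-\iota}$. On that event $M_t\preceq\iota W_t$ for all $t$, and so
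$$\sum_{i\le t}\zeta_iX_i\preceq(2\iota/\eta)W_t=\sqrt{2\rho\iota}\,W_t.$$
The same argument applies to $-\zeta_t$. ∎

## Appendix B. Proofs of the Main Results in Section 5

### B.1 Proof of Lemma 5.1

In a given cell $(\ell,j)$, write $\theta^*=\theta_j^*$ and $W=\Sigma^0+\Sigma^1$. Let $X_k$ be the increment of $W$ in episode $k$, which is zero unless $\ell_k=\ell$. When $\ell_k=\ell$, Step 4 of the algorithm gives
$$\operatorname{tr}\big((\Sigma^0)^{-1}X_k\big)=\min\Big\{\beta^{-2},\sum_{h\in I_j}u_h^\ell(z_h^k)\Big\}.\tag{B.1}$$
The coin $c_k$ is independent of the past and of the trajectory of episode $k$. We may therefore reveal it either before or after that trajectory.

**Step 1: the two design matrices agree.** By (3.1) and $q\ge\beta\|\phi\|_2/\sqrt{\operatorname{tr}W}$, we have $\operatorname{tr}J\le(2d/\beta)\sqrt{\operatorname{tr}W}$. Each transition thus raises $\sqrt{\operatorname{tr}W}$ by at most $d/\beta\le\sqrt d$. At all times, then,
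$$\log\frac{\det W}{\det(2\lambda I)}\le d\log\frac{\operatorname{tr}W}{2\lambda d}\le2d\log(1+KHB)=\Lambda.$$

By (B.1), $X_k\preceq\beta^{-2}W$. Apply Theorem 4.2 over episodes with $\zeta_k=1-2c_k$, revealing each coin after its trajectory. Except with probability $2(d+\Lambda)e^{-\iota}$, in every episode,
$$\pm(\Sigma^0-\Sigma^1)\preceq\frac{\sqrt{2\iota}}\beta W,\qquad\text{and hence}\qquad\Sigma^0,\Sigma^1\succeq W/4.\tag{B.2}$$
The second claim uses $\sqrt{2\iota}/\beta\le1/2$.

**Step 2: confidence ellipsoids.** Now reveal each coin before its trajectory. For a transition $(z,s')$ recorded in the cell at stage $h$ of episode $k$, define
$$\xi^c=\mathbf 1\{c_k=c\}\,\mathbf 1\{P_h(\cdot|z)\le q_h^\ell(\cdot|z)\}\;\omega_h\Big(\frac{\phi(s'|z)}{q_h^\ell(s'|z)}-J_h^\ell(z)\theta^*\Big).$$
The indicators and $\omega_h$ are determined before $s'$ is drawn, so these vectors are martingale differences. Their conditional second moments and norms satisfy
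$$\mathbb E[\xi^c(\xi^c)^\top\mid\text{past}]\preceq\mathbf 1\{c_k=c\}\,\omega_hJ_h^\ell(z),\qquad\|\xi^c\|_{(\Sigma^0)^{-1}}\le2/\beta.\tag{B.3}$$
The first bound uses $P/q^2\le1/q$, and the second uses $\|\phi/q\|_{(\Sigma^0)^{-1}}\le1/\beta$.

Let $D^c$ be the sum of the $\xi^c$ from earlier episodes. Apply Theorem 4.1 transition by transition, with matrix increments $\omega_hJ_h^\ell(z)$ and $\beta_0=\beta/6$. Except with probability $2e^{-\iota}$, we have $\|D^c\|_{W^{-1}}\le\beta/6$ for both $c$ in all episodes.

Let $\mathcal E$ be the event that this bound and (B.2) hold in all cells. There are at most $KH$ cells, so $\Pr(\mathcal E^{\mathsf c})\le6\Lambda KHe^{-\iota}$. We claim that on $\mathcal E$, in every episode and for both $c$,
$$\Sigma^c(\theta^c-\theta^*)=D^c-\lambda\theta^*,\qquad\|\theta^c-\theta^*\|_{\Sigma^0}\le\|\theta^c-\theta^*\|_W\le\beta.\tag{B.4}$$
Suppose this holds in all earlier episodes. By Lemma 4.3, every indicator $\mathbf 1\{P\le q\}$ so far equals one, which gives the identity. Then (B.2) gives
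$$\|\theta^c-\theta^*\|_W\le4\|D^c-\lambda\theta^*\|_{W^{-1}}\le4(\beta/6+1)\le\beta,$$
because $\beta\ge12$. This proves (B.4) by induction.

**Step 3: a smaller radius along $V^*$.** For a stage $h$ and a pair $z$, define the deterministic vector
$$x_h(z)=\phi_{V_{h+1}^*}(z)-[P_hV_{h+1}^*](z)\,\phi_1(z).$$
For episode $k$, layer $\ell$ and $h\in I_j$, let
$$\mathcal B_{k,\ell,h}=\big\{z:\;|\langle x_h(z),\theta^1-\theta^*\rangle|>\alpha\|x_h(z)\|_{(\Sigma^0)^{-1}}\big\}.$$
If $\alpha=\beta$, which includes case (A), these sets are empty on $\mathcal E$ by (B.4). Otherwise we are in case (O) with $\alpha=7\sqrt\gamma<\beta$, where $\gamma=\iota+\log C$. We show that for fixed $k,\ell,h,z$,
$$\Pr(\mathcal E\cap\{z\in\mathcal B_{k,\ell,h}\})\le2e^{-\iota}/C.\tag{B.5}$$

*Independence.* Realize the process as follows. Draw all coins in advance. For every episode $i$, index $\ell'\in[L+1]$ and label $c$, draw an independent seed consisting of $H$ independent uniform variables. Generate the $H$ transitions of episode $i$ from the seed indexed by $(i,\ell_i,c_i)$. This does not change the law of the process.

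Let $\mathcal G$ be generated by all coins, all seeds of layers below $\ell$, and all pilot seeds of layer $\ell$. We claim that, in every episode, all statistics of layers below $\ell$ and the pilot statistics of layer $\ell$ are $\mathcal G$-measurable.

This follows by induction on the episode $i$. These statistics and the deterministic state $s_1^i$ determine the tests and the explorers of layers $1,\dots,\ell$. The statistics change only if $\ell_i<\ell$ or $(\ell_i,c_i)=(\ell,0)$. In both cases the trajectory comes from a $\mathcal G$-measurable policy and seed.

*Concentration.* We may assume $x=x_h(z)\ne0$. With the matrices of episode $k$, put
$$v=(\Sigma^0)^{-1}x\big/\|x\|_{(\Sigma^0)^{-1}}.$$
This vector is $\mathcal G$-measurable and has $\|v\|_{\Sigma^0}=1$. On $\mathcal E$ we have $\|v\|_W\le2$, and hence $\|v\|_{\Sigma^1}^2\le3$. By (B.4), on $\mathcal E$,
$$\frac{\langle x,\theta^1-\theta^*\rangle}{\|x\|_{(\Sigma^0)^{-1}}}=v^\top D^1-\lambda v^\top\theta^*+v^\top(\Sigma^0-\Sigma^1)(\theta^1-\theta^*).\tag{B.6}$$
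The second term is at most $1$ in absolute value. By (B.2) and (B.4), the third is at most $2\cdot(\sqrt{2\iota}/\beta)\cdot\beta=2\sqrt{2\iota}$.

The held-out seeds of layer $\ell$ are independent of $\mathcal G$. So the summands of $v^\top D^1$ remain martingale differences, and (B.3) remains valid, when $\mathcal G$ is added to the filtration. Since $\Sigma^0$ only grows, each summand is at most $2/\beta$ in absolute value. Their predictable variation is at most $\|v\|_{\Sigma^1}^2$.

Freedman's (1975) inequality states that a sum $M$ of martingale differences bounded by $a$, with predictable variation $\langle M\rangle$, satisfies
$$\Pr\big(|M|\ge\sqrt{2\sigma^2\gamma}+2a\gamma/3,\ \langle M\rangle\le\sigma^2\big)\le2e^{-\gamma}.$$
Take $\sigma^2=3$ and $a=2/\beta$. On $\mathcal E$, outside an event of probability $2e^{-\gamma}$, the absolute value of (B.6) is at most
$$\sqrt{6\gamma}+\frac{4\gamma}{3\beta}+1+2\sqrt{2\iota}\le\Big(\sqrt6+\frac4{21}+1+2\sqrt2\Big)\sqrt\gamma<\alpha.$$
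This proves (B.5).

*Averaging.* The weights $\mu_h(\cdot|s_1^k)$ are deterministic and sum to at most $C$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{k,\ell,h}\;\sum_{z\in\mathcal B_{k,\ell,h}}\mu_h(z|s_1^k)\Big]\le2KLHe^{-\iota}.$$
Since $\epsilon_L/2\ge1/(4K)$, the random variable inside exceeds $\epsilon_L/2$ with probability at most $8K^3He^{-\iota}$. The total failure probability is at most $(6\Lambda KH+8K^3H)e^{-\iota}\le14\delta/15$. From now on we work on the complementary event and take $\mathcal B_h=\mathcal B_{k,\ell,h}$.

**Step 4: parts (a) and (b).** Fix $h,z$ and drop them from the notation. Both errors are at most $2$, so we may assume $b^\ell=\kappa_\ell u<2$. Then $\beta^2u\le1/16$, and Lemma 4.3 with (B.4) gives
$$|\langle\phi_1,\theta^c\rangle-1|\le\beta\sqrt{2u}+2\beta^2u<1/2.$$
Write $\bar f=f-Pf$. We have $\langle\phi_{\bar f},\theta^*\rangle=0$, and projecting onto $[\inf f,\sup f]$ cannot increase the error. Thus
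$$|\hat P^{\ell,c}f-Pf|\le2|\langle\phi_{\bar f},\theta^c-\theta^*\rangle|.$$
For $|f|\le1$, Lemma 4.3 and the AM–GM inequality give
$$2|\langle\phi_{\bar f},\theta^c-\theta^*\rangle|\le2\beta\sqrt{2u\mathbb Vf}+8\beta^2u\le\tfrac16\mathbb Vf+20\beta^2u.\tag{B.7}$$
This proves (a).

For (b) we may also assume $z\notin\mathcal B_h$. Split $f=V_{h+1}^*+(f-V_{h+1}^*)$, and apply (B.7) to the second part. The first part contributes at most
$$2\alpha\big(\sqrt{2u\mathbb VV_{h+1}^*}+4\beta u\big)\le\epsilon_\ell\mathbb VV_{h+1}^*+(2\alpha^2/\epsilon_\ell+8\beta^2)u.$$
The coefficients of $u$ add up to at most $\kappa_\ell$, which proves (b).

**Step 5: part (c).** As $\kappa_\ell\ge\beta^2$, (B.1) and (B.2) give, for $\ell_k=\ell$,
$$\min\Big\{1,\sum_{h\in I_j}b_h^\ell(z_h^k)\Big\}\le\kappa_\ell\operatorname{tr}\big((\Sigma^0)^{-1}X_k\big)\le4\kappa_\ell\operatorname{tr}(W^{-1}X_k)\le8\kappa_\ell\log\frac{\det(W+X_k)}{\det W}.$$
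The last step uses $\log\det(I+Y)\ge\log(1+\operatorname{tr}Y)\ge\operatorname{tr}Y/2$ for $Y\succeq0$ with $\operatorname{tr}Y\le1$. Summing over $k$ and $j$ proves (c). ∎

### B.2 Proof of Theorem 5.2

Assume the event of Lemma 5.1 and fix an episode, with initial state $s_1$. Until the final summation, all functions computed by the algorithm are held fixed, and expectations refer to a fresh trajectory from $s_1$. Stopping times refer to the filtration $\sigma(s_1,\dots,s_h)$ and take values in $[H+1]$. A "first stage" that never occurs is $H+1$.

Write $\operatorname{gap}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. For nonnegative functions $x=(x_h)$, define the *truncated cost*
$$\mathcal T^\pi(x)=\inf_\tau\;\mathbb E^\pi\Big[\sum_{h<\tau}x_h(z_h)+\mathbf 1\{\tau\le H\}\Big],\qquad\mathcal T^*=\mathcal T^{\pi^*}.$$
Stopping at the first stage at which the running sum exceeds one shows
$$\mathcal T^\pi(x)\le2\,\mathbb E^\pi\min\Big\{1,\sum_hx_h(z_h)\Big\}.\tag{B.8}$$

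The first lemma absorbs the variance terms of Lemma 5.1 at no cost in $H$. Let $\chi(t)=t+t^2/4$. On $[-1,1]$ we have $t\le\chi(t)\le5/4$ and $1/2\le\chi'(t)\le3/2$.

**Lemma B.1.** Let $F_h\in[-1,1]$ and $x_h^+,x_h^-\ge0$ be adapted, and let $\tau$ be a stopping time. Write $\mathbb E_h$ and $\operatorname{Var}_h$ for conditional moments at stage $h$. If
$$F_h\le\mathbb E_hF_{h+1}+\tfrac16\operatorname{Var}_hF_{h+1}+x_h^+-x_h^-\quad\text{on }\{h<\tau\},$$
then
$$F_1\le\mathbb E\Big[\chi(F_\tau)+\sum_{h<\tau}\big(\tfrac32x_h^+-\tfrac12x_h^-\big)\Big].$$

*Proof.* By the mean value theorem, on $\{h<\tau\}$,
$$\chi(F_h)\le\chi(\mathbb E_hF_{h+1})+\tfrac14\operatorname{Var}_hF_{h+1}+\tfrac32x_h^+-\tfrac12x_h^-.$$
The first two terms on the right sum to $\mathbb E_h\chi(F_{h+1})$. Sum over $h<\tau$, take expectations, and use $F_1\le\chi(F_1)$. ∎

In every application below, $F_{H+1}=0$.

**Lemma B.2 (planning).** For every $\ell\in[L]$ and every policy $\pi$,
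$$\operatorname{gap}(\pi)+\mathcal T^*(\Delta^\ell)\le\tfrac72\mathcal T^\pi(\Delta^\ell)+6\mathcal T^*(b^\ell)+12\epsilon_\ell.$$

*Proof.* We have $0\le[P_hV_{h+1}^*](s,a)\le V_h^*(s)\le1/3$. Telescoping twice shows that, under any policy,
$$\mathbb E\sum_h\mathbb V_hV_{h+1}^*\le\mathbb E\sum_h\big[(V_h^*)^2-(P_hV_{h+1}^*)^2\big]\le\mathbb E\sum_h\big[V_h^*-P_hV_{h+1}^*\big]=V_1^*(s_1)\le1.$$
With the bound on the mass of the sets $\mathcal B_h$, this gives $\mathbb E\sum_he_h(z_h)\le2\epsilon_\ell$ under any policy.

Let $g_h=V_h^*-V_h^\ell$ and $n_h=\frac16\mathbb V_hg_{h+1}+e_h\ge0$. Lemma 5.1(b) and (5.1) imply
$$Q_h^\ell-Q_h^*\le-P_hg_{h+1}+n_h,\tag{B.9}$$
$$Q_h^*-Q_h^\ell\le P_hg_{h+1}+n_h+2b_h^\ell\quad\text{wherever }Q_h^\ell<1.\tag{B.10}$$

*Under $\pi$.* Let $\Delta_h^*(s,a)=V_h^*(s)-Q_h^*(s,a)$, and let $\tau$ be any stopping time. By (B.9), Lemma B.1 applies with $F_h=-g_h(s_h)$, $x^+=\Delta^\ell+e$ and $x^-=\Delta^*$. It gives
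$$\mathbb E\sum_{h<\tau}\Delta_h^*\le2g_1(s_1)+\tfrac52\Pr(\tau\le H)+3\,\mathbb E\sum_{h<\tau}\Delta_h^\ell+6\epsilon_\ell.$$
Now $\operatorname{gap}(\pi)=\mathbb E\sum_{h\le H}\Delta_h^*$, and the conditional expectation of $\sum_{h\ge\tau}\Delta_h^*$ is at most $V_\tau^*(s_\tau)\le\mathbf 1\{\tau\le H\}$. Taking the infimum over $\tau$, we obtain
$$\operatorname{gap}(\pi)\le2g_1(s_1)+\tfrac72\mathcal T^\pi(\Delta^\ell)+6\epsilon_\ell.\tag{B.11}$$

*Under $\pi^*$.* Let $\sigma$ be any stopping time. Let $\tau$ be the minimum of $\sigma$ and the first stage with $V_h^\ell(s_h)=1$. By (B.10), Lemma B.1 applies with $F_h=g_h(s_h)$, $x^+=2b^\ell+e$ and $x^-=\Delta^\ell$.

If $V_h^\ell(s_h)=1$, then $\chi(F_h)\le\chi(-2/3)<-1/2$. Therefore
$$\chi(F_\tau)\le-\tfrac12\mathbf 1\{\tau\le H\}+\tfrac74\mathbf 1\{\sigma\le H\},$$
and the lemma gives
$$g_1(s_1)+\tfrac12\mathcal T^*(\Delta^\ell)\le\tfrac74\Pr(\sigma\le H)+3\,\mathbb E\sum_{h<\sigma}b_h^\ell+3\epsilon_\ell.$$
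The infimum of the right side over $\sigma$ is at most $3\mathcal T^*(b^\ell)+3\epsilon_\ell$. Adding twice this inequality to (B.11) proves the lemma. ∎

**Lemma B.3 (exploration).** Let $\pi$ be the explorer of layer $\ell$, and let $U=U_1^\ell(s_1,1)$. Then
$$\mathcal T^*(b^\ell)\le2U+3\nu\,\mathcal T^*(\Delta^{\ell-1}),\tag{B.12}$$
$$U+\tfrac\nu2\mathcal T^\pi(\Delta^{\ell-1})\le\tfrac92\mathcal T^\pi(b^\ell).\tag{B.13}$$

*Proof.* A rule for paying the fee is a stopping time $\sigma$, with $m_h=\mathbf 1\{h\le\sigma\}$. Define the charge $p_h=m_{h+1}\Delta_h^{\ell-1}(z_h)+m_h-m_{h+1}$. For any stopping time $\tau$,
$$\sum_{h<\tau}p_h=\sum_{h<\tau\wedge\sigma}\Delta_h^{\ell-1}(z_h)+\mathbf 1\{\sigma<\tau\}.\tag{B.14}$$

For (B.12), run $\pi^*$ with an arbitrary $\sigma$. Let $\tau$ be the first stage with $U_h^\ell(s_h,m_h)=1$. Before $\tau$, the cap in (5.2) is inactive. By Lemma 5.1(a), Lemma B.1 applies with $F_h=-U_h^\ell(s_h,m_h)$, $x^+=\nu p$ and $x^-=b^\ell$. Since $\chi(-1)=-3/4$,
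$$-U\le-\tfrac34\Pr(\tau\le H)-\tfrac12\mathbb E\sum_{h<\tau}b_h^\ell+\tfrac32\nu\,\mathbb E\sum_{h\le H}p_h.$$
The first two terms on the right total at most $-\frac12\mathcal T^*(b^\ell)$. By (B.14), the infimum of $\mathbb E\sum_{h\le H}p_h$ over $\sigma$ is $\mathcal T^*(\Delta^{\ell-1})$. This proves (B.12).

For (B.13), run the explorer with its own $\sigma$, and let $\tau$ be arbitrary. By Lemma 5.1(a), Lemma B.1 applies with $F_h=U_h^\ell(s_h,m_h)$, $x^+=3b^\ell$ and $x^-=\nu p$. Thus
$$U+\tfrac\nu2\,\mathbb E\sum_{h<\tau}p_h\le\tfrac54\Pr(\tau\le H)+\tfrac92\,\mathbb E\sum_{h<\tau}b_h^\ell.$$
Using $\tau\wedge\sigma$ in the definition of $\mathcal T^\pi$, (B.14) gives $\mathcal T^\pi(\Delta^{\ell-1})\le\mathbb E\sum_{h<\tau}p_h+\Pr(\tau\le H)$. Since $\frac54+\frac\nu2\le\frac92$, the infimum over $\tau$ yields (B.13). ∎

**Lemma B.4 (one episode).** If $\ell_k=L+1$, then $\operatorname{gap}(\pi^k)\le48\epsilon_L$. Otherwise $\operatorname{gap}(\pi^k)\le2268\,\mathcal T^{\pi^k}(b^{\ell_k})$.

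*Proof.* We show by induction that for $0\le\ell<\ell_k$ and all $\pi$,
$$\operatorname{gap}(\pi)+\mathcal T^*(\Delta^\ell)\le\tfrac72\mathcal T^\pi(\Delta^\ell)+48\epsilon_\ell.\tag{B.15}$$
This is trivial for $\ell=0$. Suppose it holds for $\ell-1$, where $1\le\ell<\ell_k$. Applying it to a policy that only takes actions with $\Delta^{\ell-1}=0$ gives $\mathcal T^*(\Delta^{\ell-1})\le96\epsilon_\ell$. Since $\ell<\ell_k$, we have $U_1^\ell(s_1,1)\le\epsilon_\ell$. So (B.12) gives
$$\mathcal T^*(b^\ell)\le2\epsilon_\ell+\tfrac3{72}\cdot96\epsilon_\ell=6\epsilon_\ell,$$
and Lemma B.2 yields (B.15) for $\ell$.

If $\ell_k=L+1$, then $\mathcal T^{\pi^k}(\Delta^L)=0$, and (B.15) proves the claim. If $\ell_k=\ell\le L$, then (B.15) for $\ell-1$, the inequality $\epsilon_\ell<U_1^\ell(s_1,1)$ and (B.13) give
$$\operatorname{gap}(\pi^k)\le\tfrac72\mathcal T^{\pi^k}(\Delta^{\ell-1})+96\epsilon_\ell\le504\Big(\epsilon_\ell+\tfrac\nu2\mathcal T^{\pi^k}(\Delta^{\ell-1})\Big)\le2268\,\mathcal T^{\pi^k}(b^\ell).\qquad∎$$

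*Proof of Theorem 5.2.* Let $Y_k=\min\{1,\sum_hb_h^{\ell_k}(z_h^k)\}$ if $\ell_k\le L$, and $Y_k=0$ otherwise. Let $\bar Y_k$ be its conditional mean given the earlier episodes and $s_1^k$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le k}(\bar Y_i/2-Y_i)$ is a supermartingale. So $\sum_k\bar Y_k\le2\sum_kY_k+2\iota$, except with probability $e^{-\iota}\le\delta/15$.

Combine this with Lemma B.4, (B.8) and Lemma 5.1(c), and undo the scaling of the rewards. With probability at least $1-\delta$,
$$\frac{\mathrm{Regret}(K)}{3R}\le48\epsilon_LK+4536\sum_k\bar Y_k\le48\epsilon_LK+9072\Big(8N\Lambda\sum_{\ell\le L}\kappa_\ell+\iota\Big).$$
The definition of $L$ gives $\epsilon_LK\le\alpha\sqrt{N\Lambda K}$ and $1/\epsilon_L\le2+2\alpha^{-1}\sqrt{K/(N\Lambda)}$. Hence
$$\sum_{\ell\le L}\kappa_\ell\le32L\beta^2+4\alpha^2/\epsilon_L\le40L\beta^2+8\alpha\sqrt{K/(N\Lambda)}.$$
As $\iota\le\beta^2$, this proves the first bound. The second follows from $\Lambda,\beta^2=\tilde O(d)$, $L=\tilde O(1)$ and $\alpha^2=\tilde O(\min\{d,1+\log C\})$. ∎

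### B.3 Proof of Theorem 5.6

**Parameters.** Let $p=\lfloor\log_2A\rfloor$ and $H_0=\lfloor H/4\rfloor$. Let $N_0=H_0$ if $N=H$, and $N_0=1$ if $N=1$. Set
$$m=\min\big\{d-1,\;pH_0,\;p+\lfloor\tfrac12\log_2S\rfloor\big\},\qquad n=\Big\lfloor\frac{d-1}m\Big\rfloor,\qquad\eta=\frac18\sqrt{\frac{nN_0}K}.$$
Then $m\ge\Gamma/16$, $d/4\le mn\le d$ and $N_0\ge N/8$. Since $K\ge d^2N$, we have $md\eta^2\le1/64$, and in particular $m\eta\le1/8$.

Let $m'=[m-p]_+$, so that $m'\le p(H_0-1)$ and $2^{m'}\le\sqrt S$. Fix a surjection $\mathcal A\to\{\pm1\}^p$, through which each action supplies $p$ signs. Split $[m']$ into $H_0-1$ possibly empty segments of size at most $p$.

**The MDP.** There are a start state, absorbing states *good* and *bad*, and states $(t,i,w)\in[2H_0]\times[n]\times\{\pm1\}^{m'}$. Their number is at most $3+dH\sqrt S/2\le S$. The reward is $R/H$ in *good* and zero elsewhere. The transitions are as follows.

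- From the start state, move to $(t,i,(1,\dots,1))$. The *context* $(t,i)$ is uniform on $\{H_0+1,\dots,H_0+N_0\}\times[n]$.
- From $(t,i,w)$ with $t\ge2$, the counter $t$ decreases by one. If $t\le H_0$, the action also overwrites segment $t-1$ of $w$.
- At $(1,i,w)$, the action extends $w$ to a word $x\in\{\pm1\}^m$. At stage $h$, the next state is *good* with probability $\frac12+\eta\langle v_{h,i},x\rangle$, and *bad* otherwise. We call this transition the test.

Context $(t,i)$ is tested at stage $t+1$. Each of the $nN_0$ contexts has its own unknown vector $v_{t+1,i}\in\{\pm1\}^m$. If $N=H$, set $v_{h,i}=0$ at the remaining stages. If $N=1$, use the same $v_{h,i}$ at all stages.

**Linear representation.** Let $P^0$ be the kernel obtained with $\eta=0$. For a test pair $z$, let $\psi(\text{good}|z)=-\psi(\text{bad}|z)\in\mathbb R^{d-1}$ contain $x$ in its $i$-th block of $m$ coordinates and zeros elsewhere. Let $\psi=0$ in all other cases. Then $P_h=\langle\phi,\theta_h\rangle$ with
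$$\phi=\big(P^0/\sqrt2,\;\psi/\sqrt{2m}\big),\qquad\theta_h=\big(\sqrt2,\;\sqrt{2m}\,\eta\,(v_{h,1},\dots,v_{h,n},0)\big).$$
For $f:\mathcal S\to[0,1]$ we have $\|\phi_f\|_2^2\le\frac12+\frac12$. Also $\|\theta_h\|_2^2\le2+2md\eta^2\le4$. So Definition 3.1 holds with $B=2$.

**Regret.** The learner can spell any word, and reaching *good* is worth at least $(H-2H_0-1)R/H\ge R/4$. Each sign of $x$ that differs from the context's vector therefore costs at least $R\eta/2$.

Consider two instances that differ in one sign of one context. In each episode that context occurs with probability $1/(nN_0)$. The two test probabilities then lie in $[3/8,5/8]$ and differ by $2\eta$. Their relative entropy is at most $(2\eta)^2/(15/64)\le18\eta^2$. By the chain rule and Pinsker's inequality, the laws of any initial part of the interaction are within total variation
$$\sqrt{9K\eta^2/(nN_0)}=3/8.$$

In episode $k$ the context is independent of the past, and the transitions before the test do not depend on the instance. Given that this context occurs, the probabilities of choosing that sign wrongly in the two instances thus sum to at least $5/8$.

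Averaging over uniformly random sign vectors, each episode has at least $m/4$ wrong signs in expectation. Hence some instance satisfies
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{RKm\eta}8=\frac R{64}\sqrt{m\cdot mn\cdot N_0K}=\Omega\big(R\sqrt{d\,\Gamma NK}\big).\qquad∎$$
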